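# Scaling equation for the Andreev reflection eigenvalues of a disordered wire, and its exact solution in the presence of chiral symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Fermi-level Andreev reflection eigenvalues $R_n$ of a disordered normal wire ($N$ modes, length $L$) that ends in a superconductor. The wire is described by the isotropic model of Dorokhov, Mello, Pereyra, and Kumar. In the symmetry classes C, D, BDI, and CII the $R_n$ are in general not functions of the transmission eigenvalues of the wire. We show that they nevertheless obey a closed Fokker-Planck equation, whose repulsion exponent differs from the symmetry index $\beta$ of the wire. A wire with $\beta=2$ gives exponent 1 or 4. A wire with $\beta=1$ or $4$ attached to a superconductor with chiral symmetry (BDI or CII) gives exponent 2, and hence free fermions. For these two classes we obtain the joint distribution of the $R_n$, their correlation functions, and the mean conductance exactly, for any $N$, $L$, interface, and topological quantum number. We also derive weak localization and conductance fluctuations in the metallic regime (all four classes, ideal interface) and a log-normal law in the insulating regime (chiral classes).

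## I. Introduction

The statistics of phase-coherent conduction through a disordered wire are governed by the Dorokhov-Mello-Pereyra-Kumar (DMPK) equation for the transmission eigenvalues $T_n=1/\cosh^2x_n$ [1]. Beenakker and Rejaei [2] solved it for broken time-reversal symmetry ($\beta=2$), by mapping it in the manner of Sutherland [3] onto free fermions. Frahm [4] obtained the correlation functions, and Wang and Wolfs [5] have recently analyzed their asymptotics rigorously. For $\beta=1$ and $4$ the fermions interact, and the solution involves multivariate spherical functions [6].

One of the applications in Ref. [2] is the conductance of a normal-superconductor junction. This is proportional to
$$g={\rm Tr}\,r_{he}^\dagger r_{he},\tag{1.1}$$
where $r_{he}$ is the electron-to-hole block of the reflection matrix. The eigenvalues $R_n$ of $r_{he}^\dagger r_{he}$ are the Andreev reflection eigenvalues. For an ideal contact to a conventional superconductor and $\beta=1$ one has $R_n=T_n^2/(2-T_n)^2$ [7]. For $\beta=2$, or for a topological superconductor, the $R_n$ also depend on the eigenvectors of the transmission matrix. The case that reduces to the $T_n$ is thus not the case in which the $T_n$ are free fermions.

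Do the $R_n$ obey a scaling equation of their own? If so, for which wires does it describe free fermions?

Earlier work has approached the $R_n$ from other sides. Brouwer and Beenakker [8] computed the mean and variance of the conductance of a metallic wire with $\beta=2$. They explained the variance qualitatively by an exchange of time-reversal symmetry for a reflection symmetry. Pikulin *et al.* [9] averaged the conductance of a Majorana junction over the eigenvectors at fixed $T_n$. The joint distribution of the $R_n$ is known for chaotic cavities [10,11], which have no length dependence. Scaling equations [12] and exact sigma-model results [13] exist for quasiparticle transmission *through* a superconducting wire, which is a different observable. We know of no closed scaling equation, and no exact distribution, for the $R_n$ of a multimode wire in the four Altland-Zirnbauer classes [14] of Table I.

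We find that, with $R_n=1/\cosh^2y_n$, the distribution of the $M$ eigenvalues that are not pinned at 0 or 1 satisfies
$$\frac{\partial P}{\partial\tau}={\cal D}\sum_{n=1}^M\frac{\partial}{\partial y_n}J\frac{\partial}{\partial y_n}J^{-1}P,\tag{1.2a}$$
$$J=\prod_{i<j}|\sinh^2y_j-\sinh^2y_i|^{\beta_A}\prod_i\sinh^ay_i\,\cosh^by_i .\tag{1.2b}$$
Here $\tau=L/[(N+\eta)l]$ and $l$ is the mean free path. The equation holds at the Fermi level, in the isotropic model of the wire. The interface supplies the initial condition.

| class | $\beta$ of wire | $\epsilon$ | $\eta$ | $d$ | $q$ | $\beta_A$ | $a$ | $b$ | ${\cal D}$ |
|---|---|---|---|---|---|---|---|---|---|
| C | 2 | $-1$ | 0 | 1 | 0 | 1 | 1 | 0 | 1 |
| D | 2 | $+1$ | 0 | 2 | 0 or 1 | 4 | $4q+1$ | 3 | $1/2$ |
| BDI | 1 | $+1$ | $+1$ | 2 | $\lvert Q\rvert$ | 2 | $2q+1$ | 2 | 1 |
| CII | 4 | $-1$ | $-1$ | 2 | $\lvert Q\rvert$ | 2 | $2q+1$ | 0 | 1 |

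*Table I. The signs $\epsilon,\eta$ are defined in Sec. II A. The $R_n$ have degeneracy $d$, and $q$ further eigenvalues are pinned at unity. The integer $Q$ is the topological quantum number.*

The superconductor therefore exchanges the solvable and the unsolvable cases. The $\beta=2$ wire acquires an interaction, while the wires with $\beta=1$ and $4$ become free. Class BDI describes a narrow semiconductor nanowire with $|Q|$ Majorana zero modes [11,15].

Several tools are borrowed. Evolution equations for traces go back to Mello and Stone [16]. Operators of the form (1.2) occur as radial Laplacians on double coset spaces [17]; that theory suggested the answer, although the derivation does not use it. A related reduction of a matrix diffusion was found recently in Ref. [18]. Our determinantal eigenfunctions are of Berezin-Karpelevich type [19], and the biorthogonalization follows Ref. [4].

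We derive Eq. (1.2) in Sec. II and solve it for the chiral classes in Sec. III. Sections IV and V treat the metallic and insulating regimes. Section VI compares the results with the circular ensembles.

## II. Scaling equation

### A. Model

At the Fermi level, electron-hole symmetry gives the $2N\times2N$ unitary reflection matrix the form
$$r=\begin{pmatrix}B&\epsilon A^*\\ A&B^*\end{pmatrix},\qquad A=r_{he},\quad B=r_{ee},\tag{2.1}$$
where the asterisk denotes complex conjugation. In classes C and D there is no other constraint, and we put $\eta=0$. In the chiral classes $\eta=\epsilon$ and
$$B^T=\eta B,\qquad A=A^\dagger.\tag{2.2}$$
The conductance is $G=(2e^2/h)g$, with an additional factor of two for spin when $\epsilon=-1$.

We lengthen the wire by adding thin slices on the side of the normal lead. A slice reflects electrons with a small matrix $\xi$ and holes with $\xi^*$. To first order it changes $r$ by $\delta r=\Xi-r\Xi^\dagger r$, where $\Xi={\rm diag}(\xi,\xi^*)$. In blocks,
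$$\delta B=\xi-B\xi^\dagger B-\epsilon A^*\xi^TA,\qquad \delta A=-A\xi^\dagger B-B^*\xi^TA.\tag{2.3}$$
The isotropic model is the Stratonovich equation (2.3), driven by complex Gaussian white noise. Per unit $\tau$,
$$\langle\xi_{ij}\xi_{kl}^*\rangle=\delta_{ik}\delta_{jl}+\eta\,\delta_{il}\delta_{jk},\qquad\langle\xi_{ij}\xi_{kl}\rangle=0.\tag{2.4}$$
These are the slices that generate the DMPK equation with $\beta=2,1,4$ for $\eta=0,1,-1$, respectively. The flow preserves unitarity and Eqs. (2.1) and (2.2). Its generator is ${\cal L}f=\frac12\langle\delta(\delta f)\rangle$. The initial value $r(0)$ is the reflection matrix of the interface and may be any matrix of the given class.

Forward scattering in a slice acts as
$$r\to{\rm diag}(U,U^*)\,r\,{\rm diag}(V,V^*),\tag{2.5}$$
with $U,V$ unitary and $V=U^T$ if $\eta\neq0$. It changes neither the $R_n$ nor the law of the noise, so we omit it.

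### B. Pinned and degenerate eigenvalues

Write $X=A^\dagger A$ and $Y=AA^\dagger$. Unitarity of $r$ gives
$$B^\dagger B=1-X,\quad BB^\dagger=1-Y^*,\quad A^\dagger B^*=-\epsilon B^\dagger A^*,\quad BA^\dagger=-\epsilon A^*B^T.\tag{2.6}$$
According to Eq. (2.3), the evolution multiplies $A$ on the left and on the right by invertible matrices. The rank of $A$ is therefore conserved.

In class D the eigenvalues of $X$ other than 0 and 1 have even multiplicity [20]. We let $q$ be the rank of $A$ modulo 2, which equals $\frac12(1-{\rm Det}\,r)$ [10].

In the chiral classes Eq. (2.6) gives $BA=-A^*B$. As in Ref. [11], the map $\psi\mapsto(B\psi)^*$ then sends the eigenspace of $A$ with eigenvalue $\lambda$ to that with eigenvalue $-\lambda$. It multiplies norms by $\sqrt{1-\lambda^2}$. Only the eigenvalues $\pm1$ can thus be unpaired, and
$${\rm Tr}\,A^{2j+1}={\rm Tr}\,A\equiv Q\qquad(j\geq0).\tag{2.7}$$
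The integer $Q$ is conserved by continuity, and we let $q=|Q|$.

In each class, then, the nonzero spectrum of $X$ consists of $q$ ones and of $R_1,\dots,R_M\in(0,1]$, each repeated $d$ times. The numbers $q$ and $M$ do not depend on $L$. We define
$$g_k={\rm Tr}\,X^k=q+d\,s_k,\qquad s_k=\sum_{n=1}^MR_n^k\qquad(k\geq1),\tag{2.8}$$
and $g_0=N$.

The $R_n$, together with $q$ or $Q$, determine $r$ up to the transformation (2.5). In classes C and D this is the polar decomposition of Refs. [10,20]. In the chiral classes, choose an orthonormal eigenbasis of $A$ in which the vectors with eigenvalues $\pm\lambda$, $0<\lambda<1$, are paired by the map above. This fixes $B$ except on the kernel of $A$. There $B$ is a symmetric or antisymmetric unitary matrix, which has a unique normal form under congruence. Since the dynamics is covariant under Eq. (2.5), the $R_n$ form a Markov process.

### C. Evolution of the traces

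From Eqs. (2.3) and (2.6),
$$\delta g_k=2k\,{\rm Re\,Tr}\,X^{k-1}A^\dagger\delta A=-4k\,{\rm Re\,Tr}\,\xi^\dagger BX^k.\tag{2.9}$$
If $\eta\ne0$, then $(BX^k)^T=\eta BX^k$. Equation (2.4) therefore gives
$$\langle\delta g_k\,\delta g_j\rangle=8kj(1+\eta^2)(g_{k+j}-g_{k+j+1}).\tag{2.10}$$

The drift is ${\cal L}g_k=-2k\,{\rm Re}\langle{\rm Tr}\,\xi^\dagger\delta(BX^k)\rangle$. Only the part $\delta_+$ of the variation that contains $\xi$, and not $\xi^*$, contributes:
$$\delta_+B=\xi-\epsilon A^*\xi^TA,\qquad\delta_+X=-B^\dagger\xi X+\epsilon B^\dagger A^*\xi^TA.$$
We use Eq. (2.7), the identity $BX^iB^\dagger=[Y^i(1-Y)]^*$, and the averages
$$\langle\xi^\dagger Z\xi\rangle={\rm Tr}\,Z+\eta Z^T,\qquad\langle\xi^\dagger Z\xi^T\rangle=Z^T+\eta\,{\rm Tr}\,Z .$$
Noting that $\epsilon\eta=\eta^2$ in all four classes, we obtain for $i+j=k-1$
$$\langle{\rm Tr}\,\xi^\dagger(\delta_+B)X^k\rangle=(N+\eta)g_k-\epsilon g_{k+1}-\eta^2q^2,$$
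$$\langle{\rm Tr}\,\xi^\dagger BX^i(\delta_+X)X^j\rangle=-(g_i-g_{i+1})g_{j+1}+(\epsilon-\eta)(g_k-g_{k+1}).$$
The term $Ng_k$ cancels against the contribution of $i=0$. With $C_k=\sum_{m=1}^{k-1}g_mg_{k-m}$, the sum is
$${\cal L}g_k=2k\left[C_k-C_{k+1}+\eta^2q^2-\eta g_k+\epsilon g_{k+1}+k(\eta-\epsilon)(g_k-g_{k+1})\right].\tag{2.11}$$
The eigenvectors have disappeared, and so has $N$.

### D. From traces to a Fokker-Planck equation

We substitute Eq. (2.8) and write $S_k=\sum_{m=1}^{k-1}s_ms_{k-m}$. The constant terms add up to $(\eta^2-1)q^2+(\epsilon-\eta)q$, which vanishes in every class. Hence
$${\cal L}s_k=2k\left[d(S_k-S_{k+1})-(2q+\eta)s_k+\epsilon s_{k+1}+k(\eta-\epsilon)(s_k-s_{k+1})\right],\tag{2.12a}$$
$$\langle\delta s_k\,\delta s_j\rangle=8kj\,{\cal D}\,(s_{k+j}-s_{k+j+1}),\qquad{\cal D}=(1+\eta^2)/d.\tag{2.12b}$$

Compare this with the operator $\Delta=J^{-1}\sum_n\partial_nJ\partial_n$, where $\partial_n=\partial/\partial y_n$. Since $\partial_nR_n^k=-2kR_n^k\tanh y_n$, the right side of Eq. (2.12b) equals $2{\cal D}\sum_n(\partial_ns_k)(\partial_ns_j)$. Using
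$$\sum_{i\ne j}\frac{R_i^kR_j}{R_i-R_j}=\tfrac12[S_k-(k-1)s_k],$$
we also find
$$\Delta s_k=2k\left[\beta_A(S_k-S_{k+1})+(\beta_A-a-b)s_k+(b-1)s_{k+1}+k(2-\beta_A)(s_k-s_{k+1})\right].$$
Thus ${\cal L}s_k={\cal D}\Delta s_k$ for all $k$, provided that
$${\cal D}\beta_A=d,\quad{\cal D}(2-\beta_A)=\eta-\epsilon,\quad{\cal D}(b-1)=\epsilon,\quad{\cal D}(a+b-\beta_A)=2q+\eta .$$
Each row of Table I satisfies these four conditions. The chain rule for diffusion operators extends the equality ${\cal L}={\cal D}\Delta$ to smooth functions of $s_1,\dots,s_M$.

**Result 1.** *In classes C, D, BDI, and CII, for any $N$ and any interface, the Andreev reflection eigenvalues of the model (2.3), (2.4) form a Markov process. Its generator acts as ${\cal D}\Delta$ on smooth functions of $s_1,\dots,s_M$. Their distribution satisfies Eq. (1.2) in this weak sense.*

## III. Exact solution

In this section we consider the chiral classes, with $M\geq1$. (If $M=0$, then $g=q$ identically.) We abbreviate
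$$z=\cosh^2y,\quad\kappa=\eta/2,\quad\rho=q+1+\kappa,\quad\rho'=q+1-\kappa,\quad\mu_m=\rho+2m .$$

### A. Single-particle problem

Let $w(y)=\sinh^{2q+1}y\,\cosh^{2\kappa+1}y$ and $\Lambda=w^{-1}\partial_yw\partial_y$. Because $\kappa^2=\frac14$, both classes lead to the same Hamiltonian,
$$-w^{1/2}(\Lambda+\rho^2)w^{-1/2}=-\frac{\partial^2}{\partial y^2}+\frac{q^2-\frac14}{\sinh^2y}.\tag{3.1}$$
For $q=0$ and $y=2x$ this is, up to a constant factor, the Hamiltonian of Ref. [2].

The regular solutions of $\Lambda\phi_k=-(k^2+\rho^2)\phi_k$ are the Jacobi functions
$$\phi_k(y)={}_2F_1\left(\tfrac{\rho+ik}2,\tfrac{\rho-ik}2;q+1;1-z\right).\tag{3.2}$$
At $k=i\mu_m$ they reduce to polynomials $p_m(z)$ of degree $m$. We need the following standard facts [21].

(i) For complex $k$ and $y\geq0$, $\;|\partial_z^j\phi_k|\le{\rm const}_j\,(1+|k|)^{2j}(1+y)\,e^{(|{\rm Im}\,k|-\rho)y}$.

(ii) The transform $\hat f(k)=\int_0^\infty f\phi_kw\,dy$ is unitary from $L^2(w\,dy)$ onto $L^2(d\nu)$, with inverse $f=\int_0^\infty\hat f\phi_k\,d\nu$. Here
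$$\frac{d\nu}{dk}=\frac{k\sinh\pi k}{2\pi^2\,q!^2}\left|\Gamma\left(\tfrac{\rho+ik}2\right)\Gamma\left(\tfrac{\rho'+ik}2\right)\right|^2=\frac{k\tanh\pi k}{4^q\,q!^2}\prod_{j=1}^q\left[k^2+(j-\tfrac12)^2\right].\tag{3.3}$$
If $f$ is smooth with compact support in $(0,\infty)$, then $\hat f$ decreases faster than any power.

(iii) For real $k\neq0$ one has $\phi_k=c(k)\Phi_k+c(-k)\Phi_{-k}$ and $d\nu=4^\rho dk/[2\pi c(k)c(-k)]$. Both $\Phi_k$ and $1/c(-k)$ are analytic for ${\rm Im}\,k\geq0$. There $1/c(-k)$ is polynomially bounded, and $\Phi_k=e^{(ik-\rho)y}[1+O(e^{-2y})]$ uniformly in $k$ for $y\geq1$. As $y\to\infty$, $\;p_m\sim c(-i\mu_m)e^{(\mu_m-\rho)y}$.

(iv) For $\sigma>\rho/2$ and real $k$,
$$\int_0^\infty z^{-\sigma}\phi_kw\,dy=\frac{q!\;|\Gamma(\sigma-\frac\rho2+\frac{ik}2)|^2}{2\,\Gamma(\sigma)\Gamma(\sigma-\kappa)}.\tag{3.4}$$

### B. Biorthogonal functions

The interface provides initial values $z_1^0,\dots,z_M^0$. Define $F_0(k),\dots,F_{M-1}(k)$ by requiring that $\sum_{m}F_m(k)p_m(z)$ be the polynomial that interpolates $\phi_k$ at these points. At repeated points we match derivatives in $z$ as well.

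The $F_m$ are even and entire, and by (i) they are polynomially bounded in horizontal strips. A polynomial of degree less than $M$ is its own interpolant, so $F_m(i\mu_j)=\delta_{mj}$ for $j<M$.

For $\tau>0$ we set
$$h_m(y)=w(y)\int_0^\infty d\nu(k)\,F_m(k)\,e^{-(k^2+\mu_m^2)\tau}\phi_k(y).\tag{3.5}$$
By (iii) we may extend the integral to the real line and shift the contour. For any $\theta\geq0$ and $y\geq1$,
$$h_m(y)=\frac{4^\rho w(y)}{2\pi}\int_{{\rm Im}\,k=\theta}dk\,F_m(k)\,e^{-(k^2+\mu_m^2)\tau}\frac{\Phi_k(y)}{c(-k)}.\tag{3.6}$$
Hence $h_m$ decays faster than any exponential. The identity $\int h_m\phi_k\,dy=F_m(k)e^{-(k^2+\mu_m^2)\tau}$ holds for real $k$ by (ii), and by (i) it continues to all complex $k$. At $k=i\mu_j$ it reads
$$\int_0^\infty p_j\,h_m\,dy=\delta_{jm}\qquad(0\le j,m<M).\tag{3.7}$$

### C. Probability distribution

The Slater determinant $W={\rm Det}\,p_m(z_n)$, with $0\le m<M$, is proportional to the Vandermonde determinant of the $z_n$. Since $\beta_A=2$, we have $J\propto W^2\prod_nw(y_n)$, and therefore
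$$\Delta=W^{-1}\Big[\sum_n\Lambda_n-\sum_m(\mu_m^2-\rho^2)\Big]W .\tag{3.8}$$
This is the mapping onto free fermions. For real $k_1,\dots,k_M$ it shows that
$$\Psi=W^{-1}\,{\rm Det}\,\phi_{k_i}(y_n)$$
satisfies $\Delta\Psi=-E\Psi$, with $E=\sum_ik_i^2+\sum_m\mu_m^2$.

The function $\Psi$ is symmetric and analytic in the $R_n>0$, also where some of them coincide or equal 1. It is thus an analytic function of $s_1,\dots,s_M$, and Result 1 applies to it. Up to a constant, $\Psi$ is a determinant of divided differences in $z$. By (i) it is bounded uniformly in the $y_n$ by a polynomial in the $k_i$.

It follows that $e^{E\tau}\Psi$ is a martingale. Its initial value is ${\rm Det}\,F_m(k_i)$, so
$$\langle\Psi\rangle_\tau={\rm Det}\left[F_m(k_i)\,e^{-(k_i^2+\mu_m^2)\tau}\right].\tag{3.9}$$

Order the $y_n$ from small to large. Take smooth functions $f_1,\dots,f_M$ supported in disjoint compact intervals of $(0,\infty)$, listed in increasing order. Integration of Eq. (3.9) against $\prod_i\hat f_i(k_i)\,d\nu(k_i)$ gives
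$$\Big\langle W^{-1}\prod_nf_n(y_n)\Big\rangle_\tau={\rm Det}\int_0^\infty f_n\,h_m\,dy .$$
In the region $0<y_1<\dots<y_M$ the distribution therefore has density $W\,{\rm Det}\,h_m(y_n)$. By Andréief's identity and Eq. (3.7) this density integrates to 1, so the boundary of the region carries no probability. The correlation functions of a biorthogonal ensemble are standard [22].

**Result 2.** *In classes BDI and CII, for any $N$, $Q$, interface, and $\tau>0$, the ordered variables $y_n$ have the density*
$$P(\{y_n\},\tau)={\rm Det}\,p_m(\cosh^2y_n)\;{\rm Det}\,h_m(y_n).\tag{3.10}$$
*All their correlation functions are determinants of the kernel $K(y,y')=\sum_{m=0}^{M-1}p_m(\cosh^2y)\,h_m(y')$.*

### D. Ideal interface

We call the interface ideal if all its nonzero Andreev reflection eigenvalues equal 1. The interpolant is then the Taylor polynomial of Eq. (3.2) at $z=1$. Each $F_m$ is thus a polynomial in $k^2$ of degree less than $M$, which is fixed by its values at $k=i\mu_j$:
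$$F_m(k)=\prod_{j\ne m}\frac{k^2+\mu_j^2}{\mu_j^2-\mu_m^2},\qquad0\le j<M.\tag{3.11}$$

For $Q=0$ the result can be expressed through the solution of Ref. [2]. In that case $\phi_k=(\cosh y)^{-(1+\eta)/2}\,{\rm P}_{ik-1/2}(\cosh y)$, with ${\rm P}$ a Legendre function. Row operations replace $F_m$ by $k^{2m}$, and Eq. (3.10) becomes
$$P(\{y_n\},\tau)\propto P_{\rm BR}(\{y_n/2\})\prod_{i<j}(\cosh y_i+\cosh y_j)\prod_i(\cosh y_i)^{(1+\eta)/2}.\tag{3.12}$$
Here $P_{\rm BR}(\{x_n\})$ is the Beenakker-Rejaei distribution for a normal wire with $\beta=2$, $M$ modes, and length $Ml\tau$.

The three problems share one Hamiltonian and differ in the levels that are occupied in the Slater determinant. The normal wire uses the Legendre polynomials of degree $0,1,2,\dots$. Class CII uses those of degree $0,2,4,\dots$, and class BDI those of degree $1,3,5,\dots$.

### E. Mean conductance

We return to an arbitrary interface, for which $\langle g\rangle=q+2\int z^{-1}K(y,y)\,dy$. The polynomial $[p_m(z)-p_m(0)]/z$ has degree less than $m$, so it is orthogonal to $h_m$. Using the Chu-Vandermonde sum for $p_m(0)$, we get
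$$\langle g\rangle=q+2\sum_mp_m(0)\,I_m(1),\qquad p_m(0)=(-1)^m\frac{q!\,\Gamma(m+1+\kappa)}{(m+q)!\,\Gamma(1+\kappa)},\tag{3.13}$$
where $I_m(\sigma)=\int_0^\infty z^{-\sigma}h_m\,dy$ is entire in $\sigma$.

Equation (3.4) gives $I_m(\sigma)$ only for $\sigma>\rho/2$, so we continue it analytically. Write $\mu=ik$ and $\Gamma(u\pm v)=\Gamma(u+v)\Gamma(u-v)$, and define
$$H(\mu)=\frac{\Gamma(\frac{\mu+\rho'}2)\,\Gamma(\sigma+\frac{\mu-\rho}2)}{\Gamma(1+\frac{\mu-\rho'}2)\,\Gamma(1-\sigma+\frac{\mu+\rho}2)}.$$
The reflection formula, applied to the two Gamma functions in the denominator, yields
$$H(\mu)-H(-\mu)=-\pi^{-2}\sin\pi\mu\;\sin\pi(\sigma-\kappa)\;\Gamma\left(\tfrac{\rho'\pm\mu}2\right)\Gamma\left(\sigma-\tfrac\rho2\pm\tfrac\mu2\right).$$
Together with Eqs. (3.3)–(3.5) this gives, for $\sigma>\rho/2$ and non-integer $\sigma-\kappa$,
$$I_m(\sigma)=\frac{\Gamma(1-\sigma+\kappa)}{4\pi i\,q!\,\Gamma(\sigma)}\int_{-i\infty}^{i\infty}d\mu\;\mu\,H(\mu)\,\Gamma\left(\tfrac{\rho\pm\mu}2\right)F_m(i\mu)\,e^{(\mu^2-\mu_m^2)\tau}.$$
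There are no poles in $0\le{\rm Re}\,\mu\le q$, so we move the contour to ${\rm Re}\,\mu=q$. The integral is then analytic for ${\rm Re}\,\sigma>(1+\kappa)/2$, and we may set $\sigma=1$.

**Result 3.** *In classes BDI and CII, for any $N$, $Q$, interface, and $\tau>0$,*
$$\langle g\rangle=q+\sum_{m=0}^{M-1}\frac{(-1)^m\,\Gamma(m+1+\kappa)}{i\eta\,(m+q)!}\int_{q-i\infty}^{q+i\infty}d\mu\,\frac{\mu\,\Gamma(\frac{\mu+\rho'}2)\,F_m(i\mu)\,e^{(\mu^2-\mu_m^2)\tau}}{\Gamma(1+\frac{\mu-\rho'}2)\,\sin\frac\pi2(\rho-\mu)}.\tag{3.14}$$

## IV. Metallic regime

Here we treat all four classes, for an ideal interface with $n={\rm rank}\,A$ and fixed $q$. We apply the moment expansion of Ref. [16] to Eq. (2.11), with bounds on the errors.

### A. Classical limit

Let $\bar g_k$ solve $d\bar g_k/d\tau=2k(\bar C_k-\bar C_{k+1})$ with $\bar g_k(0)=n$, where $\bar C_k$ is $C_k$ evaluated on the $\bar g_j$. This system is triangular. Its first member is the Drude conductance
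$$\gamma\equiv\bar g_1=\frac{n}{1+2n\tau}.$$
Put $\bar g_k=\gamma\theta_k$ and $u=\ln(1+2n\tau)$, so that $du=2\gamma\,d\tau$. Then
$$\frac{d\theta_2}{du}=2-3\theta_2,\qquad\frac{d\theta_3}{du}=6\theta_2-3\theta_2^2-5\theta_3 .$$
Both functions are bounded, with $\theta_2\to\frac23$ and $\theta_3\to\frac8{15}$ as $u\to\infty$.

### B. Bound on the fluctuations

Let $e_k=g_k-\bar g_k$ for $k\le3$. We claim that each moment of $e_k$ is bounded uniformly in $n$ and $\tau$, as long as $\gamma\geq1$.

Put $\lambda_1=g+\gamma$, $\;\lambda_2=\lambda_3=\gamma$, and $Z_k=(1+\sum_{j<k}|e_j|)^2$. For all $j\geq1$ we have $0\le g_j\le g\le\gamma(1+|e_1|)$. Moreover,
$$g^2-\gamma^2=\lambda_1e_1,\qquad gg_k-\gamma\bar g_k=\gamma e_k+e_1g_k .$$
By Eq. (2.11), the drift of $e_k$ is therefore $-c_k\lambda_ke_k+O(\lambda_kZ_k)$, with $c_1=2$ and $c_k=4k$ otherwise. By Eq. (2.10), its quadratic variation grows at a rate $O(\lambda_kZ_k)$. Itô's formula and Young's inequality give, for each integer $p\geq1$,
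$$\frac{d}{d\tau}\langle e_k^{2p}\rangle\le\left\langle\lambda_k\left({\rm const}\cdot Z_k^{2p}-e_k^{2p}\right)\right\rangle.\tag{4.1}$$

For $k=1$ we have $Z_1=1$ and $\gamma\le\lambda_1\le\gamma(2+|e_1|)$. The right side is then at most $\gamma({\rm const}-\langle e_1^{2p}\rangle)$. Since $e_1(0)=0$, the claim follows for $k=1$. Equation (4.1) then gives it for $k=2$ and $k=3$ in turn.

### C. Weak localization and conductance fluctuations

With these bounds, Eqs. (2.10) and (2.11) yield
$$\frac{d\langle e_1\rangle}{du}=-2\langle e_1\rangle-\epsilon+(2\epsilon-\eta)\theta_2+O(1/\gamma),$$
$$\frac{d\,{\rm Var}\,g}{du}=-4\,{\rm Var}\,g+4(1+\eta^2)(\theta_2-\theta_3)+O(1/\gamma).$$
Both equations are damped. The quantity $1/\gamma=1/n+2\tau$ increases with $u$, so its final value bounds the integrated errors.

**Result 4.** *In all four classes, for an ideal interface and fixed $q$, in the limit $n\tau\to\infty$, $\tau\to0$,*
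$$\langle g\rangle-\frac n{1+2n\tau}\to\frac{\epsilon-2\eta}6,\qquad{\rm Var}\,g\to\frac2{15}(1+\eta^2)=\frac{2d^2}{15\beta_A}.\tag{4.2}$$

In class C this gives a weak-localization correction $-\frac23e^2/h$ and ${\rm Var}\,G=\frac8{15}(2e^2/h)^2$. These values agree with Ref. [8], which provides an independent check of Table I. The variance is the usual $2/(15\beta)$ of a wire, with $\beta$ replaced by $\beta_A=1$ and with degeneracy factors included. In classes D and BDI the corrections are $+\frac13e^2/h$ and $-\frac13e^2/h$, and the variances are $\frac8{15}(e^2/h)^2$ and $\frac{16}{15}(e^2/h)^2$.

## V. Insulating regime

We return to the chiral classes and let $\tau\to\infty$ at fixed $N$ and fixed interface, with $M\geq1$.

Put $y=2\mu_j\tau+\sqrt{2\tau}\,\zeta$, with $\zeta$ fixed and $j<M$. In Eq. (3.6) choose $\theta=\mu_j$ and substitute $k=i\mu_j+v/\sqrt\tau$. We use fact (iii), the asymptotics $w\sim4^{-\rho}e^{2\rho y}$, and $F_m(i\mu_j)=\delta_{mj}$. Dominated convergence gives
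$$\sqrt{2\tau}\;e^{(\mu_m^2-\mu_j^2)\tau}\,p_j(z)\,h_m(y)\to\delta_{mj}\,\frac{e^{-\zeta^2/2}}{\sqrt{2\pi}}.\tag{5.1}$$
Now set $y_n=2\mu_{n-1}\tau+\sqrt{2\tau}\,\zeta_n$ in Eq. (3.10). Then $W\sim\prod_np_{n-1}(z_n)$, and the exponential factors in Eq. (5.1) cancel in the determinant. The density of the $\zeta_n$ thus converges pointwise to a product of standard Gaussians. By Scheffé's lemma it converges in total variation. In particular, $\ln(g-q)=-2y_1+O(1)$ is asymptotically normal.

For the mean conductance we take an ideal interface. There are two cases.

If $\rho<2$, Eq. (3.4) applies directly at $\sigma=1$. The term $m=0$ dominates Eq. (3.13), and near $k=0$ its integrand behaves as a positive multiple of $k^2e^{-(k^2+\rho^2)\tau}$.

If $\rho>2$, we move the contour in Eq. (3.14) to ${\rm Re}\,\mu=\rho-\frac94>0$. This crosses only the pole at $\mu=\rho-2$. Its residue in the term $m=0$ dominates and contributes $2q^{-1}(\rho-2)\,F_0(i\rho-2i)\,e^{-4(\rho-1)\tau}$. The product (3.11) telescopes to $F_0(i\rho-2i)=M\rho/(M+\rho-1)$.

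**Result 5.** *In classes BDI and CII, for fixed $N$ and any fixed interface with $M\geq1$, the variables $(y_n-2\mu_{n-1}\tau)/\sqrt{2\tau}$ converge to independent standard Gaussians as $\tau\to\infty$. Consequently,*
$$\frac{\ln(g-|Q|)+4\rho\tau}{\sqrt{8\tau}}\ \text{ converges in law to a standard Gaussian.}\tag{5.2}$$
*If the interface is ideal, then also*
$$\langle g\rangle-|Q|\sim\begin{cases}C\,\tau^{-3/2}e^{-\rho^2\tau}\ \ (C>0),&\rho<2,\\[4pt]\dfrac{2\rho(\rho-2)M}{|Q|\,(M+\rho-1)}\,e^{-4(\rho-1)\tau},&\rho>2.\end{cases}\tag{5.3}$$

In a normal wire the variance of the log-normal law is $-2$ times its center [2]. Here the factor is $-2/\rho$. In class BDI it equals $-4/(2|Q|+3)$, so the fluctuations above the quantized conductance determine the number of Majorana modes.

## VI. Comparison with the circular ensembles

For a chaotic cavity in class C, D, or BDI, the distribution of the $R_n$ is [10,11]
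$$P(\{R_n\})\propto\prod_{i<j}|R_i-R_j|^{\beta_A}\prod_i(1-R_i)^{\beta_Aq/2}R_i^{\,\alpha}.\tag{6.1}$$
The exponents $\beta_A$ are those of Table I. The exponent at $R=1$ also agrees with Eq. (1.2b), since $(a-1)/2=\beta_Aq/2$. The local repulsion is thus the same in the two geometries.

They differ at $R=0$. In classes D and BDI the exponent $\alpha$ depends on whether an eigenvalue is pinned at zero, and hence on the parity of $N-q$. In the wire, eigenvalues pinned at zero drop out of Eq. (2.11). At given $M$ and $q$, the number of modes only sets the unit of length.

We have not solved Eq. (1.2) at arbitrary length in classes C and D, where the fermions interact. We have also not treated classes CI and DIII, in which the odd traces (2.7) are not conserved. At finite voltage the electron and hole transfer matrices are no longer complex conjugates, and the derivation of Sec. II does not apply. It remains open whether the free-fermion structure of the chiral classes extends to the line shape of the zero-bias conductance peak.
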